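\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\emph{Proof:} }{\hfill$\Box$\medskip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\real}{\mathrm{real}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\agree}{\mathrm{agree}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}

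\begin{document}
\title{Beating Greedy in Adaptive Regularized Submodular Maximization\\ Is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask what it takes to outperform greedy when the objective is an adaptive submodular revenue $g$ minus a modular cost $c$. For monotone $g$ and a cardinality constraint, Tang and Yuan gave an efficient policy with expected profit at least $(1-\frac1\eu)g_{avg}(\pi^o)-c_{avg}(\pi^o)$, where $\pi^o$ is an optimal policy. We prove that replacing $1-\frac1\eu$ by any larger constant is PSPACE-hard. This holds even if the states are independent, $g$ is an explicitly given coverage function, and all items have the same cost. Unless $\PSPACE=\mathrm{MA}$, better policies of polynomial size therefore do not always exist, however much time is spent on finding them. Unless the polynomial hierarchy equals PSPACE, an exact solver for the non-adaptive problem does not help either. The same conclusions hold for beating $1-\frac1\eu$ when there are no costs, for obtaining any constant fraction of the optimal profit, and for approximating stochastic set cover within any constant.
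\end{abstract}

\section{Introduction}
Sequential decision making under uncertainty is PSPACE-hard in general \cite{Pap}. Adaptive submodularity \cite{GK} identifies a large class of problems, arising in sensing, active learning and viral marketing, where a greedy policy nevertheless collects a $1-1/\eu$ fraction of the optimal revenue. When items have costs, the quantity of interest is the profit $g_{avg}(\pi)-c_{avg}(\pi)$. Building on the distorted greedy algorithm of \cite{HFWK}, Tang and Yuan \cite{TY} design a policy $\pi^d$ that satisfies
\begin{equation}\label{eq:ty}
g_{avg}(\pi^d)-c_{avg}(\pi^d)\ \ge\ \Big(1-\frac1\eu\Big)g_{avg}(\pi^o)-c_{avg}(\pi^o)
\end{equation}
for adaptive monotone $g$ under a cardinality constraint.

What would it take to recover the missing revenue? The known lower bounds \cite{Fei,HFWK,BF} use deterministic instances, so they say little about adaptivity. On such an instance an optimal policy is a list of at most $k$ items, and one call to an exact combinatorial solver finds it. These bounds leave room for two natural approaches. One could solve the non-adaptive problem exactly after every observation. One could also spend unlimited time offline on training a compact policy. We show that, under standard complexity assumptions, neither approach improves on (\ref{eq:ty}), and neither does their combination.

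We make three contributions. The first is a PSPACE analogue of Feige's theorem on maximum coverage (Theorem \ref{thm:gap}). For coverage by independent random sets and every $\epsilon>0$, it is PSPACE-hard to distinguish the following two cases.
\begin{itemize}
\item Some policy selects $k$ items and covers a $1-\epsilon$ fraction of the universe in expectation.
\item For every $\tau$, every policy that selects $\tau k$ items on average covers at most a $1-\eu^{-\tau}+\epsilon$ fraction in expectation.
\end{itemize}
The second is the resulting trade-off between revenue and cost (Theorem \ref{thm:reg}). For every $\beta>0$ and $\alpha>1-\eu^{-\beta}$, a profit of $\alpha g_{avg}(\pi^o)-\beta c_{avg}(\pi^o)$ is PSPACE-hard to attain. An optimal policy can be computed in polynomial space, so at (\ref{eq:ty}) the problem passes directly from polynomial time to the full difficulty of exact optimization. The third is the same hardness for stochastic submodular maximization beyond $1-1/\eu$, and for stochastic set cover within any constant (Corollary \ref{cor:other}). For independent states, a non-adaptive policy already attains $1-1/\eu-\epsilon$ \cite{AN}. Hence, unless $\PSPACE=\mathrm{MA}$, policies of polynomial size capture no part of the worst-case adaptivity gap.

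The difficulty is that our problem has no prescribed order of moves. If states represent the challenges of an interactive proof, a policy may try to observe them before it chooses the prover's messages. It may also ignore any part of the instance that has small weight. Moreover, a tight bound requires that no constant fraction of the instance can be solved well by such shortcuts.

We split the universe into many \emph{scales} of equal weight and run one interactive proof at each scale. At a coarse scale an item rarely covers anything. When it does, it covers a heavy random set, whose randomness is the next challenge. The same item carries fingerprints of the current message, which are checked at finer scales. The failed attempts that precede a challenge therefore either commit the policy to its message or are useless at all finer scales. The selections sacrificed for different scales are disjoint, so a policy can afford to cheat at only a small fraction of the scales. Finally, later items can avoid the sets covered earlier only by naming the earlier challenges and displaying local pieces of a proof that those challenges led to acceptance.

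\section{Related Work}
Sums of submodular and modular functions are studied in \cite{SVW,Fel,HFWK}, and the adaptive version is introduced in \cite{TY}. Bodek and Feldman \cite{BF} show that the curve $\alpha=1-\eu^{-\beta}$ cannot be exceeded with polynomially many value queries. Without costs, the ratio $1-1/\eu$ is attained in \cite{AN,GK}, and a better ratio is NP-hard by \cite{Fei}. We know of no earlier PSPACE-hardness of approximation for these problems, at any ratio.

The closest work is that of Condon, Feigenbaum, Lund and Shor \cite{CFLS}, who prove PSPACE-hardness of approximation for stochastic satisfiability and other games against nature. Papadimitriou, Pollner, Saberi and Wajc \cite{PPSW} build on it to treat online matching, with a ratio close to one and a reduction that also uses rare events of large weight. In these problems the order of moves is part of the input; see \cite{TengYang} for a discussion of this restriction. Dean, Goemans and Vondr\'ak \cite{DGV} obtain PSPACE-hardness for questions about optimal policies in stochastic packing. Our result differs in that the order is free, the objective is submodular, and the hardness matches the guarantee of greedy.

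Several of our tools adapt known ideas. Section \ref{sec:ip} modifies the protocol for PSPACE of \cite{LFKN,Sha,She}. Its analysis is a form of round-by-round soundness \cite{CCH}, and playing many copies of a game to gain robustness goes back to \cite{CFLS}. Section \ref{sec:dec} constructs a variant of the decodable proofs of \cite{MR,DH}, using the conditioning argument of Feige and Kilian \cite{FK} and the usual degree reduction by expanders. Lemma \ref{lem:cell} is a version of Feige's partition systems \cite{Fei} for prefixes of words. The main new ingredient is the use of scales to enforce an order (Lemma \ref{lem:game}).

\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$. The symbol $\eu$ is Euler's number, while $e$ is an item.

\subsection{Items and States}
There is a set $E$ of $n$ items. Item $e$ has a random state $\Phi(e)\in O$, which is revealed when $e$ is selected. In this paper the states are always independent, and their distributions are listed in the input.

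\subsection{Revenue and Cost}
A \emph{stochastic coverage instance} lists a finite universe with non-negative rational weights of total $1$, and a subset $S_e(o)$ of the universe for each item $e$ and state $o$. The revenue $g(Y,\phi)$ of a set $Y\subseteq E$ under a realization $\phi$ is the weight of $\bigcup_{e\in Y}S_e(\phi(e))$. The expected marginal revenue of an unselected item is non-negative and can only decrease as more is covered. Thus $g$ is adaptive monotone and adaptive submodular in the sense of \cite{GK}. The cost of $Y$ is $c(Y)=\sum_{e\in Y}c_e$, where $c_e\ge0$.

\subsection{Problem Formulation}
A policy $\pi$ looks at the states observed so far and either selects a new item or stops, possibly at random. Its expected revenue and cost are $g_{avg}(\pi)$ and $c_{avg}(\pi)$. An optimal policy $\pi^o$ maximizes $g_{avg}-c_{avg}$, either among policies that select at most $k$ items or among all policies. Our results apply to both versions. A depth-first evaluation of the decision tree computes the value and the decisions of $\pi^o$ in polynomial space.

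\begin{definition}[$(\alpha,\beta)$-Guarantee]
A feasible policy $\pi$ meets the $(\alpha,\beta)$-guarantee if $g_{avg}(\pi)-c_{avg}(\pi)\ge\alpha g_{avg}(\pi^o)-\beta c_{avg}(\pi^o)$ for some optimal policy $\pi^o$.
\end{definition}

\begin{definition}[Hard Guarantee]\label{def:hard}
We call a guarantee \emph{PSPACE-hard} on a class of instances if the following hold for every oracle $\mathcal O$.
\begin{enumerate}
\item Computing a number between the guaranteed value and the optimal value is PSPACE-hard.
\item If a randomized polynomial-time policy with access to $\mathcal O$ meets the guarantee on all instances, then $\PSPACE\subseteq\mathrm{BPP}^{\mathcal O}$.
\item If on every instance the guarantee is met by some policy whose decisions are computed by a randomized polynomial-size circuit with $\mathcal O$-gates, then $\PSPACE\subseteq\mathrm{MA}^{\mathcal O}$.
\end{enumerate}
\end{definition}

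The circuit in the third statement may depend on the instance in an arbitrary way. With $\mathcal O=\mathrm{SAT}$, it can find the most profitable fixed set of items after each observation. The conclusion in that case is that PSPACE equals the polynomial hierarchy.

\section{Unreliable Challenges: A Resilient Interactive Proof}\label{sec:ip}
A policy will be able to invent most of the challenges that it claims to have received. We therefore need a protocol that remains sound as long as a few challenges, in arbitrary rounds, are random. In each round of our protocol the prover sends a message and then receives a \emph{challenge} from a field $\FF$. A \emph{transcript} $T$ lists all messages and challenges. The \emph{position} $T[t]$ is the part of $T$ that precedes the challenge of round $t$.

\subsection{Design of the Protocol}
Let $\chi$ be a fully quantified 3-CNF formula with variables $\xi_1,\dots,\xi_\nu$, quantified in this order. Let $R$ be the number of rounds and let $\FF$ be a prime field with $|\FF|>2R$.

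Following \cite{She}, start from the usual polynomial $f_0$ that agrees with the 3-CNF on $\{0,1\}^\nu$. For $i=\nu,\dots,1$, first linearize each variable $\xi_{i'}$ in turn by the step $f\mapsto(1-\xi_{i'})f|_{\xi_{i'}=0}+\xi_{i'}f|_{\xi_{i'}=1}$. Then pass to $f|_{\xi_i=0}\,f|_{\xi_i=1}$ if $\xi_i$ is universal, and to $1-(1-f|_{\xi_i=0})(1-f|_{\xi_i=1})$ if it is existential. This gives polynomials $f_0,\dots,f_{l^*}$ with $l^*=\nu(\nu+1)$, and $f_{l^*}(0)$ is the truth value of $\chi$. Their total degrees are at most $d$, the maximum of $2\nu$ and three times the number of clauses. Each step has the form
\[
f_l(\xi)=\Theta_l\big(\xi,f_{l-1}(\xi^0),f_{l-1}(\xi^1)\big),
\]
where $\Theta_l$ is explicit and $\xi^0,\xi^1$ are obtained from $\xi$ by setting the variable of step $l$ to $0$ and to $1$.

The verifier keeps, for each level $l$, a list of claims of the form $f_l(\xi)=y$. Initially the only claim is $f_{l^*}(0)=1$. Claims are never deleted. A round treats all levels $l\ge1$ with a non-empty list simultaneously, as follows.
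\begin{enumerate}
\item Let the claims at level $l$ be $f_l(\xi^{(i)})=y_i$ for $i\in[N]$. Let $\mathbf c:\FF\to\FF^\nu$ be the curve of degree less than $N$ with $\mathbf c(i)=\xi^{(i)}$.
\item The prover sends univariate polynomials $A_l^0,A_l^1$ of degree at most $2Rd$. The \emph{correct} polynomials are $A_l^b(X)=f_{l-1}(\mathbf c(X)^b)$. The verifier checks that $\Theta_l(\xi^{(i)},A_l^0(i),A_l^1(i))=y_i$ for all $i$.
\item After the polynomials of all levels have been sent, one challenge $r$ is announced. The claims $f_{l-1}(\mathbf c(r)^b)=A_l^b(r)$ for $b=0,1$ are added to level $l-1$.
\end{enumerate}
No list ever has more than $2R$ claims. A transcript is \emph{accepted} if all checks pass and all final claims at level $0$ are true. The length of a transcript and the time to decide acceptance are polynomial in $|\chi|$, $R$ and $\log|\FF|$.

\subsection{Performance Analysis}
Put $D=4l^*d$. This number does not depend on $R$ or $\FF$.

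\begin{lemma}\label{lem:ip}
If $\chi$ is true, the prover who sends the correct polynomials is accepted for every sequence of challenges. If $\chi$ is false, each position $P$ has a set $\Bad(P)\subseteq\FF$ of size at most $DR$ with the following property. In every accepted transcript $T$, fewer than $D$ rounds $t$ have a challenge outside $\Bad(T[t])$.
\end{lemma}
\begin{proof}
Correct polynomials pass the checks on true claims and generate only true claims. This gives the first statement.

Let $\Bad(P)$ consist of all $r$ at which some incorrect polynomial in the last message of $P$ agrees with the corresponding correct one. It has at most $2l^*\cdot2Rd=DR$ elements. Consider an accepted transcript for a false $\chi$, and track the lowest level that contains a false claim. It starts at $l^*$, never rises, and never reaches $0$. If it equals $l$ at the start of round $t$, then $A_l^0$ or $A_l^1$ is incorrect, because the check on the false claim passes. A challenge outside $\Bad(T[t])$ then creates a false claim at level $l-1$. This can happen fewer than $l^*\le D$ times.
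\end{proof}

\section{Short Labels: A Local Decoder}\label{sec:dec}
The name of an item has only logarithmically many bits. It must nevertheless certify that a symbol belongs to a long string with a global property. Let $U$ and $\Sigma$ be non-empty finite sets, and let $W\subseteq\Sigma^U$ be given by a nondeterministic Boolean circuit. A family $\Gamma=(\Gamma_u)_{u\in U}$ of subsets of $\Sigma$ is \emph{$\gamma$-sparse} if every $w\in W$ has $w_u\in\Gamma_u$ for at most $\gamma|U|$ indices $u$. We construct labels that decode to symbols, in such a way that labels which decode into a sparse family almost always fail a consistency test.

We use two standard results. The first is the existence of PCPs of proximity, also called assignment testers. The second follows by taking powers of explicit expanders, such as those used in \cite{Din}.

\begin{fact}[\cite{BGHSV,DR,Din}]\label{fact:pcpp}
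For every $\gamma>0$ there are an integer $q$ and a polynomial-time algorithm that maps a Boolean circuit to a non-empty list of constraints. Each constraint involves $q$ Boolean variables, taken from the inputs of the circuit and from auxiliary variables. Every satisfying input extends to an assignment that satisfies all constraints. If an assignment satisfies more than half of the constraints, its input part is within relative Hamming distance $\gamma$ of a satisfying input.
\end{fact}

\begin{fact}\label{fact:exp}
For every $\zeta>0$ there is $d_\zeta$ such that, for every $N$, one can construct in time polynomial in $N$ a $d_\zeta$-regular multigraph on $N$ vertices whose non-trivial normalized eigenvalues have absolute value at most $\zeta$.
\end{fact}

\subsection{Design of the Decoder}
Fix constants $\eta\in(0,1)$ and $M\ge2$, and put $\zeta=\eta/7$ and $\gamma=\zeta^4$. The input also includes a padding parameter $b\ge1$.

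\paragraph{Constraints.} Encode each symbol of $\Sigma$ by the Hadamard code, which has length $O(|\Sigma|)$ and relative distance $1/2$. Form a circuit whose input consists of several copies of the encoding of a string $w$, followed by a witness. The circuit checks that the input has this form and that the witness proves $w\in W$. Use enough copies that the encodings fill at least half of the input, and apply Fact \ref{fact:pcpp} with distance $\gamma/4$.

Introduce a $\Sigma$-valued \emph{data variable} $\xi_u$ for each $u\in U$. A constraint that reads a bit in the encoding of symbol $u$ now reads $\xi_u$ instead. Every $w\in W$ extends to a satisfying assignment. Two strings that differ in more than a $\gamma$ fraction of their symbols give inputs at distance more than $\gamma/4$. Therefore:
\begin{quote}
$(*)$ If an assignment satisfies more than half of the constraints, then its data part is within relative distance $\gamma$ of a member of $W$.
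\end{quote}
Repeat the list $b$ times, and let $X$ be the product of $U$ with this list. We also call $C\in X$ a constraint, and write $u(C)$ for its first component. It has $2q$ \emph{places}. Of these, $q$ hold the variables of its second component, and $q$ \emph{special} places all hold $\xi_{u(C)}$. A \emph{label} of $C$ is an assignment to these variables that satisfies the second component.

\paragraph{Nodes and tests.} Let $t_0=\lceil4q/\gamma\rceil$. Choose a constant $\ell>2t_0$ so that $\iota=3/\sqrt{\ell-2t_0}$ is at most $\gamma/(5q)$. A \emph{node} is a tuple $v=(C_0,\dots,C_\ell;i_0)$ of constraints with a designated coordinate $i_0$. Let $V$ be the set of nodes and put $\pa(v)=u(C_{i_0})$. A label $\lambda$ of $v$ consists of one label for each $C_i$. The value that the label of $C_{i_0}$ gives to $\xi_{\pa(v)}$ is denoted by $\dec(\lambda)$.

A random \emph{test} at $v$ chooses $t\in\{t_0+1,\dots,2t_0\}$, distinct coordinates $i_1,\dots,i_t$ other than $i_0$, and one place in each of $C_{i_1},\dots,C_{i_t}$, all uniformly. In $C_{i_0}$ it takes a special place. The \emph{question} of the test is the unordered set of the $t+1$ pairs (coordinate, variable in the chosen place). The \emph{answer} of a label is the list of values that it gives to these pairs. We list tests with multiplicities, so that each node has the same constant number of equally likely tests.

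\paragraph{Hyperedges.} For each question, put a graph from Fact \ref{fact:exp} on the tests that have this question. Each walk through $M$ tests in one of these graphs is a \emph{hyperedge} $h$. We write $h_z$ for the node of its $z$-th test, and $\pr_{h,z}(\lambda)$ for the answer that a label $\lambda$ of $h_z$ gives to that test. Let $H$ be the collection of hyperedges.

\subsection{Performance Analysis}
Fix a $\gamma$-sparse family $\Gamma$. A label of $C\in X$ is a \emph{hit} if it gives $\xi_{u(C)}$ a value in $\Gamma_{u(C)}$. Labelings may be partial. An undefined label is not a hit and agrees with nothing. We need three lemmas.

A \emph{linked triple} $(C,\xi,C')$ is sampled by choosing a uniform $C\in X$, taking the variable $\xi$ in a uniform place of $C$, and drawing $C'$ independently from the conditional distribution of $C$ given $\xi$. Let $A$ be a randomized rule that assigns labels to constraints. Let $\hit(A)$ be the probability that $A(C)$ is a hit. Let $\dis(A)$ be the probability that independent evaluations $A(C)$ and $A(C')$ fail to agree on $\xi$.

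\begin{lemma}\label{lem:base}
$\hit(A)\le2\gamma+4q\,\dis(A)$.
\end{lemma}
\begin{proof}
Let $\omega$ give each variable $\xi$ the value that $A(C)$ is most likely to give it, conditioned on $\xi$. A collision probability is at most the largest point probability. So $A(C)$ fails to agree with $\omega$ on $\xi$ with probability at most $\dis(A)$. By a union bound over places, $A(C)$ is the restriction of $\omega$ except with probability at most $2q\,\dis(A)$.

If $2q\,\dis(A)\ge1/2$, the lemma is trivial. Otherwise $\omega$ satisfies more than half of the constraints. By $(*)$ and sparsity, $\omega(\xi_u)\in\Gamma_u$ for at most a $2\gamma$ fraction of the indices $u$. Since $u(C)$ is uniform, $\hit(A)\le2\gamma+2q\,\dis(A)$.
\end{proof}

For the next lemma, draw a uniform $\mathbf C\in X^\ell$, uniform distinct coordinates $i_1,\dots,i_t$, and a uniform place in each of the chosen constraints. Let $Q$ be the resulting \emph{ordered} list of $t$ pairs (coordinate, variable).

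\begin{lemma}\label{lem:fk}
Let $F$ be a partial labeling of $X^\ell$, let $G$ be any function of $Q$, and let $t$ be uniform in $\{t_0+1,\dots,2t_0\}$. The probability that $F(\mathbf C)$ answers $Q$ by $G(Q)$ and has a hit in coordinate $i_t$ is at most $2\sqrt\gamma$.
\end{lemma}
\begin{proof}
For fixed $t$, draw $\mathbf C$ and $\mathbf C'$ independently given $Q$. Let $\col_t$ be the probability that $F(\mathbf C)$ and $F(\mathbf C')$ give the same answer. Let $\col^*_t$ be the probability that, in addition, $F(\mathbf C)$ has a hit in coordinate $i_t$. By the Cauchy--Schwarz inequality, it suffices to show that the average of $\col^*_t$ is at most $4\gamma$.

Fix $t$ with $t_0\le t<2t_0$, a list $Q$ of length $t$, and an answer $\mathbf a$. Let $\mu$ be the probability, given $Q$, that $F(\mathbf C)$ answers $\mathbf a$. For a coordinate $i$ outside $Q$, let $\mu_i(C)$ be this probability conditioned also on $C_i=C$. Let $A_{Q,\mathbf a,i}(C)$ be distributed as coordinate $i$ of $F(\mathbf C)$, given $Q$, the answer $\mathbf a$, and $C_i=C$. It is undefined if $\mu_i(C)=0$.

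Given $Q$, the coordinates of $\mathbf C$ are independent, and those outside $Q$ are uniform. The functions $\mu_i(C_i)-\mu$ are therefore projections of one indicator of mean $\mu$ onto orthogonal subspaces. Hence $\sum_i\mathrm{Var}(\mu_i)\le\mu$. For a uniform $i$ outside $Q$ and a linked triple $(C,\xi,C')$, it follows that
\begin{equation}\label{eq:flat}
\Ex\,\big|\mu_i(C)\mu_i(C')-\mu^2\big|\ \le\ 2\mu\sqrt{\frac{\mu}{\ell-t}}+\frac{\mu}{\ell-t}\ \le\ \iota\mu .
\end{equation}
When $Q$ is extended by one more pair $(i,\xi)$, the triple $(C_i,\xi,C'_i)$ is linked. Writing $A=A_{Q,\mathbf a,i}$, we get
\begin{align*}
\col_{t+1}&=\Ex\sum_{\mathbf a}\mu_i(C)\mu_i(C')\Pr[A(C)\text{ and }A(C')\text{ agree on }\xi],\\
\col^*_{t+1}&\le\Ex\sum_{\mathbf a}\mu_i(C)\mu_i(C')\Pr[A(C)\text{ is a hit}].
\end{align*}
We have $\sum_{\mathbf a}\mu\le1$ and $\col_t=\Ex\sum_{\mathbf a}\mu^2$. So (\ref{eq:flat}) gives
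\[
\Ex\sum_{\mathbf a}\mu^2\dis(A)\le\col_t-\col_{t+1}+\iota,
\qquad
\col^*_{t+1}\le\Ex\sum_{\mathbf a}\mu^2\hit(A)+\iota .
\]
By Lemma \ref{lem:base}, $\col^*_{t+1}\le2\gamma+4q(\col_t-\col_{t+1})+5q\iota$. The middle term telescopes when we average over $t$. The average is thus at most $2\gamma+4q/t_0+5q\iota\le4\gamma$.
\end{proof}

A partial labeling $F$ of $V$ \emph{decodes into} $\Gamma$ if $\dec(F(v))\in\Gamma_{\pa(v)}$ whenever $F(v)$ is defined.

\begin{lemma}\label{lem:two}
Suppose that $F$ decodes into $\Gamma$, and let $G$ assign an answer to each question. On a uniformly random test, $F$ agrees with $G$ with probability at most $6\zeta$.
\end{lemma}
\begin{proof}
Modify the experiment so that the place in $C_{i_0}$ is uniform too. Let $\mathcal A$ be the event that this place is special and $F$ agrees with $G$. We must show that $\Pr[\mathcal A]\le3\zeta$.

Condition on the constraints, the set $I=\{i_0,\dots,i_t\}$, and the chosen places. This determines the question, while the order $i_0,\dots,i_t$ of $I$ remains uniform. Call $i\in I$ \emph{good} if its place is special and $G$ gives it a value in $\Gamma_{u(C_i)}$. On $\mathcal A$ the coordinate $i_0$ is good. So the part of $\mathcal A$ in which fewer than $\zeta(t+1)$ coordinates are good has probability at most $\zeta$.

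The event $\mathcal A$ does not depend on the order of $i_1,\dots,i_t$. On the remaining part of $\mathcal A$, the coordinate $i_t$ is therefore good with conditional probability at least $\zeta-1/t\ge\zeta/2$. In that case $F$ has a hit in coordinate $i_t$. Apply Lemma \ref{lem:fk} with $i_0$ and $C_{i_0}$ fixed. Since the place at $i_0$ is special with probability $1/2$, the probability of $\mathcal A$ together with such a hit is at most $\sqrt\gamma$. Hence $\Pr[\mathcal A]\le\zeta+(2/\zeta)\sqrt\gamma=3\zeta$.
\end{proof}

The following theorem is all that we use from this section.

\begin{theorem}\label{thm:dec}
For all $\eta\in(0,1)$ and $M\ge2$ there are constants $\gamma\in(0,1)$ and $\Delta$ such that the above objects can be listed in time polynomial in $|U|$, $|\Sigma|$, $b$ and the size of the circuit, and have the following properties.
\begin{enumerate}
\item[(a)] The fibers of $\pa:V\to U$ have a common size, which is at least $b$. For all $v\in V$ and $z\in[M]$, exactly $\Delta$ hyperedges have $h_z=v$.
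\item[(b)] Every $w\in W$ has a labeling $F$ of $V$ such that $\dec(F(v))=w_{\pa(v)}$ for all $v$, and $\pr_{h,z}(F(h_z))$ is independent of $z$ for all $h$.
\item[(c)] If $F$ and $F'$ are partial labelings, $F$ decodes into a $\gamma$-sparse family, and $y\ne z$, then
\[
\Pr_{h\in H}\big[\pr_{h,z}(F(h_z))=\pr_{h,y}(F'(h_y))\big]\le\eta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The size bound holds because $q$, $\ell$, $M$ and $d_\zeta$ are constants. The claim about fibers follows from the product form of $X$ and $V$. Each test is the $z$-th member of exactly $d_\zeta^{M-1}$ walks, which completes (a). For (b), take all labels from one satisfying assignment that extends $w$.

For (c), fix a question. Let $\mu_{\mathbf a}$ and $\mu'_{\mathbf a}$ be the fractions of its tests on which $F$ and $F'$ answer $\mathbf a$. By the expander mixing lemma, the conditional probability of agreement is at most
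\[
\sum_{\mathbf a}\Big(\mu_{\mathbf a}\mu'_{\mathbf a}+\zeta\sqrt{\mu_{\mathbf a}\mu'_{\mathbf a}}\Big)\le\max_{\mathbf a}\mu_{\mathbf a}+\zeta .
\]
The question of a uniform hyperedge is distributed as that of a uniform test. By Lemma \ref{lem:two}, the expectation of the right side is at most $7\zeta=\eta$.
\end{proof}

\section{Independent States: The Hard Instance}\label{sec:main}
Fix $\epsilon\in(0,1)$ and a formula $\chi$. We use the constants
\begin{gather*}
Z=\lceil\epsilon^{-2}\rceil,\qquad s=\lceil3/\epsilon\rceil,\qquad K=M=s^2,\qquad \bar M=(s+1)^2,\\
L=\Big\lceil\frac{2ZMK}{\epsilon}\Big\rceil,\qquad \eta=\frac{\epsilon}{M^3L^2},\qquad \theta=\frac{\epsilon}{2ZM^3}.
\end{gather*}
Take $\gamma$ and $\Delta$ from Theorem \ref{thm:dec}, and put
\[
\delta=\frac{\gamma\theta}{4K},\qquad m=\Big\lceil\frac{4ZM}{\delta^2}\Big\rceil .
\]
The instance has $m$ scales and $M$ \emph{epochs}. In each epoch, the intended policy runs one protocol per scale. Last, we choose a sufficiently large constant integer $B$. Constants hidden in $O(\cdot)$ depend only on $\epsilon$ and not on $B$. By $o(1)$ we mean a quantity that tends to zero as $B$ grows, uniformly in $\chi$ and in the policy.

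\subsection{Design of a Cell}
The universe is a disjoint union of \emph{cells}. Sets in a cell are indexed by words. Sets along a chain of prefixes are disjoint, whereas a family without long chains covers no more than random sets would.

\begin{lemma}\label{lem:cell}
Given an alphabet $Y$, one can construct in time polynomial in $|Y|$ a finite probability space with an event $S(\mathbf w)$ for each word $\mathbf w$ over $Y$ of length $1,\dots,M$, such that the following hold.
\begin{enumerate}
\item[(a)] Each $S(\mathbf w)$ has probability $1/\bar M$. If $\mathbf w$ is a proper prefix of $\mathbf w'$, then $S(\mathbf w)\cap S(\mathbf w')=\emptyset$.
\item[(b)] Let $\mathcal Y$ be a set of at most $ML$ words, each having at most one proper prefix in $\mathcal Y$. Then $\bigcup_{\mathbf w\in\mathcal Y}S(\mathbf w)$ has probability at most $1-\eu^{-|\mathcal Y|/M}$.
\end{enumerate}
\end{lemma}
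\begin{proof}
Mark each word $\mathbf w$ of length $l$ with probability $p_{\mathbf w}=1/(\bar M-l+1)$, in an $M^2L$-wise independent way. A space of polynomial size suffices for this. For each prime dividing $\bar M!$, evaluate a random polynomial of degree less than $M^2L$ over a large enough field of that characteristic, at one point per word. Keeping suitably many digits of each value gives $M^2L$-wise independent variables that are uniform on a set of size $\bar M!$. These determine the marks.

Let $S(\mathbf w)$ be the event that $\mathbf w$ is marked and no proper prefix of it is marked. Its probability is $\frac1{\bar M-l+1}\prod_{i=1}^{l-1}\frac{\bar M-i}{\bar M-i+1}=1/\bar M$, and (a) follows.

For (b), let $I_{\mathbf w}$ indicate that no proper prefix of $\mathbf w$ outside $\mathcal Y$ is marked. The union is avoided if every $\mathbf w\in\mathcal Y$ with $I_{\mathbf w}=1$ is unmarked. By conditioning on the marks of the prefixes outside $\mathcal Y$ and using Jensen's inequality, this has probability
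\[
\Ex\prod_{\mathbf w\in\mathcal Y}(1-p_{\mathbf w})^{I_{\mathbf w}}\ \ge\ \exp\Big(-\sum_{\mathbf w\in\mathcal Y}\frac{p_{\mathbf w}\,\Ex I_{\mathbf w}}{1-p_{\mathbf w}}\Big).
\]
Every word has $1/(1-p_{\mathbf w})\le(s+1)/s$. The product $p_{\mathbf w}\Ex I_{\mathbf w}$ is the probability of $S(\mathbf w)$ with at most one factor $1-p_{\mathbf w'}$ omitted. Hence each term of the sum is at most $(s+1)^2/(s^2\bar M)=1/M$.
\end{proof}

\subsection{Design of the Instance}
\paragraph{The tree.} We construct the levels $V_0,\dots,V_m$ of a rooted tree, together with alphabets $\Sigma_j$ and sets $W_j\subseteq\Sigma_j^{V_j}$. For a node $v\in V_j$ and $i\le j$, we write $v_i$ for its ancestor in $V_i$. The sets $V_0$, $\Sigma_0$ and $W_0$ are singletons, and $b_0=D$. For $j=1,\dots,m$ we take the following steps.
\begin{enumerate}
\item Apply Theorem \ref{thm:dec} to $(V_{j-1},\Sigma_{j-1},W_{j-1})$ with $b=Bb_{j-1}|V_{j-1}|$. This gives the nodes $V_j$, their parents and labels, and the hyperedges $H_j$. We have
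\begin{equation}\label{eq:growth}
|V_j|\ge Bb_{j-1}|V_{j-1}|^2,\qquad |H_j|=\Delta|V_j| .
\end{equation}

\item Choose a prime field $\FF_j$ of size between $BD|V_j|^3$ and twice that number, and identify $V_j$ with a subset of it. The \emph{protocol of scale $j$} is that of Section \ref{sec:ip} over $\FF_j$, with $R_j=K|V_j|$ rounds. Its rounds are named by the pairs $(v,a)\in V_j\times[K]$ in lexicographic order, where $V_j$ is ordered from left to right in the tree. Encode its transcripts and positions injectively by $b_j$ bits.

\item Let $P$ be a position of a scale $i<j$, with bits $P_1,\dots,P_{b_i}$. Its \emph{fingerprint} at $v\in V_j$ is $\langle P,v\rangle=\sum_lP_lv^{l-1}\in\FF_j$. Two distinct positions of scale $i$ have equal fingerprints at fewer than $b_i$ nodes of $V_j$.

\item A \emph{record} of scale $j$ is a tuple $(r,(a_i,f_i)_{i\in[j-1]})$ with $r,f_i\in\FF_j$ and $a_i\in[K]$. We call $r$ its \emph{coin}. A \emph{log} of depth $j$ assigns a record of the appropriate scale to every round of the scales $1,\dots,j$. The log is \emph{valid} if there are accepted transcripts $T_1,\dots,T_j$ of these scales with the following property. For each round $(v,a)$ of each scale $j'\le j$, the coin of its record is the challenge of $T_{j'}$ in that round, and the record satisfies
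\[
f_i=\langle T_i[v_i,a_i],v\rangle\qquad\text{for all }i\in[j'-1].
\]

\item A \emph{report} at $v\in V_j$ assigns a record to each round $(u,a)$ of each scale $i\le j$ such that $u$ and $v_i$ lie in a common hyperedge of $H_i$. It consists of $O(1)$ records. Dropping the finer scales \emph{restricts} it to a report at an ancestor of $v$; the root has only the empty report. Number the reports at each node, so that they all lie in one alphabet $\Sigma_j$. A log of depth $j$ induces a report at each $v\in V_j$, and hence a string in $\Sigma_j^{V_j}$. Let $W_j$ be the set of strings induced by valid logs. A nondeterministic circuit recognizes $W_j$ by guessing the log and the transcripts.
\end{enumerate}
Define
\[
k=MK|V_m|,\qquad \rho_j=|V_j|/|V_m|,\qquad\text{so that}\quad k\rho_j=MR_j .
\]
Each node of $V_j$ has $1/\rho_j$ leaves below it.

\paragraph{Items.} There is one item for each choice of the following data:
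\begin{itemize}
\item an epoch $z\in[M]$, a leaf $v\in V_m$, and numbers $a_1,\dots,a_m\in[K]$;
\item a claimed fingerprint $f_{ij}\in\FF_j$ for all $1\le i<j\le m$;
\item for each earlier epoch $x\in[z-1]$, a report $\sigma^x$ at $v$ and, for each $j\in[m]$, a label $\lambda^x_j$ of $v_j$ such that $\dec(\lambda_j^x)$ is the restriction of $\sigma^x$ to $v_{j-1}$.
\end{itemize}
At scale $j$, the \emph{node} of this item is $v_j$ and its \emph{round} is $(v_j,a_j)$.

\paragraph{States.} The state of an item has independent components $r_1,\dots,r_m$. With probability $1-\rho_j$ we have $r_j=\bot$. Otherwise $r_j$ is uniform in $\FF_j$. A selected item with $r_j\ne\bot$ is called a \emph{$j$-token}, and its record is $(r_j,(a_i,f_{ij})_{i\in[j-1]})$.

\paragraph{Covered sets.} For each scale $j$ and each $(h,a)\in H_j\times[K]$ there is a cell from Lemma \ref{lem:cell}, with total weight $1/(mK|H_j|)$. At scale $j$, the item above belongs to the $\Delta$ cells $(h,a)$ with $h_z=v_j$ and $a=a_j$. If $r_j=\bot$, it covers nothing there. Otherwise it covers in the cell $(h,a)$ the set $S(\mathbf w)$, where the \emph{word} $\mathbf w$ has length $z$ and its letter number $x$ is the following pair.
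\begin{itemize}
\item The first component is the record that $\sigma^x$ assigns to the round $(h_x,a)$ if $x<z$. It is the token's own record if $x=z$.
\item The second component is $\pr_{h,z}(\lambda_j^{x-1})$ if $x>1$. It is blank if $x=1$.
\end{itemize}
Only the last letter depends on the state. We may thus speak of the proper prefixes of an item's word before its state is known.

A $j$-token covers weight $1/(\bar MmR_j)$, spread equally over its $\Delta$ cells. So an item covers expected weight
\begin{equation}\label{eq:weight}
\frac{\rho_j}{\bar MmR_j}=\frac{M}{\bar M}\cdot\frac1{mk}
\end{equation}
at each scale. Each of the constantly many steps above increases all sizes polynomially. Items, states and words are constant-length tuples over sets of polynomial size. The whole instance can therefore be listed in time polynomial in $|\chi|$.

\subsection{Design of $\pi^h$}
When $\chi$ is true, we use the honest policy $\pi^h$ of Algorithm \ref{alg:h}. A round is \emph{closed} once its challenge is fixed. We will see that the log of each finished epoch $x$ is valid. Its truncation to depth $j-1$ then induces a string in $W_{j-1}$. We let $F_j^x$ be the labeling of $V_j$ that Theorem \ref{thm:dec}(b) gives for this string.

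\begin{algorithm}[ht]
\caption{Honest Policy $\pi^h$}\label{alg:h}
\begin{algorithmic}[1]
\FOR{$z=1,\dots,M$}
\STATE start a new run of the protocol at each scale, always sending the correct polynomials;
\FOR{each leaf $v$, from left to right}
\FOR{$K$ repetitions}
\STATE for each $j$, set $a_j\leftarrow\min\{K,\,1+\text{number of closed rounds of }v_j\}$, and let $P_j$ be the position of round $(v_j,a_j)$;
\STATE select the item with data $z$, $v$, $(a_j)$ and $f_{ij}=\langle P_i,v_j\rangle$, where for $x<z$ the report $\sigma^x$ is induced by the log of epoch $x$ and $\lambda_j^x=F_j^x(v_j)$;
\STATE for each $j$ such that $r_j\ne\bot$ and $(v_j,a_j)$ is open, close this round with challenge $r_j$ and enter the token's record in the log;
\ENDFOR
\STATE for each $j$ such that $v$ is the last leaf below $v_j$, close all open rounds of $v_j$ with challenge $0$;
\ENDFOR
\STATE let $T_1,\dots,T_m$ be the transcripts; give each round $(u,a)$ that has no record, at any scale $j$, the record $(0,(1,\langle T_i[u_i,1],u\rangle)_{i\in[j-1]})$;
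\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
We begin with true formulas.

\begin{lemma}\label{lem:yes}
If $\chi$ is true, then $\pi^h$ selects $k$ distinct items and $g_{avg}(\pi^h)\ge1-\epsilon$.
\end{lemma}
\begin{proof}
All rounds before $(v_j,a_j)$ are closed when $P_j$ is needed, so $P_j$ is well defined and equals $T_j[v_j,a_j]$. By Lemma \ref{lem:ip} all transcripts are accepted. Hence every log is valid, and the requested items exist. Since $\rho_m=1$, the number $a_m$ runs through $[K]$ at each leaf. The $k$ items are therefore distinct.

Fix a cell $(h,a)$ of scale $j$, and suppose that a token closes the round $(h_z,a)$ in epoch $z$. Letter $x$ of its word consists of the record of $(h_x,a)$ in the log of epoch $x$ and, for $x>1$, the answer $\pr_{h,z}(F_j^{x-1}(h_z))$. Neither depends on $z$. So these tokens have words that form a chain of proper prefixes, and they cover disjoint sets.

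In one epoch, the number $N$ of $j$-tokens with a given node is binomial, with mean $K$ and variance at most $K$. They close $\min\{N,K\}$ rounds, and $\Ex\min\{N,K\}\ge K-\sqrt K$. Therefore
\[
g_{avg}(\pi^h)\ge\sum_{j=1}^m\frac{M|V_j|(K-\sqrt K)}{\bar MmR_j}=\Big(\frac{s}{s+1}\Big)^2\Big(1-\frac1s\Big)\ge1-\epsilon .
\]
\end{proof}

For the next four lemmas, assume that $\chi$ is false and fix a policy $\pi$ that never selects more than $Zk$ items. It may select them in any order, without regard to their epochs. A selected item is \emph{$j$-fresh} if it is among the first $L/\rho_j$ selected items with its epoch and its node at scale $j$. A $j$-token is \emph{regular} if it is $j$-fresh and is among the first $L$ of the $j$-tokens with its epoch and node.

The next two lemmas concern the selected items of one fixed epoch $x$. For $j<m$, put
\[
n_j=\lfloor\delta/\rho_j\rfloor,\qquad A_j=n_j/(2m).
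\]
Since $1/\rho_j\ge B$, we have $n_j\ge\delta/(2\rho_j)$. Let $P$ be a position of scale $j$ and let $j'>j$. An item \emph{$j'$-signs} $P$ if it is $j'$-fresh and its data satisfy $f_{jj'}=\langle P,v_{j'}\rangle$. The position $P$ is \emph{committed} once, for some $j'>j$, at least $A_j$ selected items $j'$-sign it.

\begin{lemma}\label{lem:commit}
With probability $1-o(1)$, for every $j<m$, no $j$-token has its coin in $\Bad(P)$ for a position $P$ of scale $j$ that was committed before the token was selected.
\end{lemma}
\begin{proof}
We first bound the number of committed positions. Fix $j'>j$. Two distinct positions have equal fingerprints at fewer than $b_j$ nodes, and each node has at most $L/\rho_{j'}$ items that are $j'$-fresh. By (\ref{eq:growth}), the number of items that $j'$-sign both positions is at most
\[
I=\frac{b_jL}{\rho_{j'}}\le\frac{L|V_m|}{B|V_j|^2}.
\]
Thus $3ZkI=O(1/(B\rho_j^2))$, which is at most $A_j^2$ for large $B$.

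Let $N=\lceil2Zk/A_j\rceil$. Since $A_j\le Zk$, we have $N\le3Zk/A_j$ and so $NI\le A_j$. If $N$ positions were each $j'$-signed by at least $A_j$ items, the number of selected items would be at least
\[
NA_j-\binom N2I>\frac{NA_j}2\ge Zk .
\]
This is impossible. So at most $mN=O(|V_j|)$ positions of scale $j$ are ever committed.

At any step, the committed positions are determined by the past, and by Lemma \ref{lem:ip} their bad sets contain $O(D|V_j|^2)$ elements in total. A union bound over the steps bounds the failure probability at scale $j$ by
\[
Zk\rho_j\cdot\frac{O(D|V_j|^2)}{|\FF_j|}=O(1/B).
\]
\end{proof}

A record is \emph{real} for a round of scale $j$, in epoch $x$, if it is the record of a $j$-fresh $j$-token with this epoch and round. For a log, let $\real_j$ be the fraction of the rounds of scale $j$ whose record is real. The next lemma is the core of the argument. It holds even if the log is chosen after the policy has stopped.

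\begin{lemma}\label{lem:game}
With probability $1-o(1)$, every valid log of every depth $J<m$ satisfies $\sum_{j\le J}\real_j\le4\delta m$.
\end{lemma}
\begin{proof}
For $0\le j<m$ and transcripts $T_1,\dots,T_j$, let $\mathcal G(T_1,\dots,T_j)$ be the set of selected items with the following property: for some $j'>j$, the item is $j'$-fresh and $j'$-signs $T_i[v_i,a_i]$ for all $i\in[j]$. Here $(v_i,a_i)$ is the item's own round at scale $i$. These sets shrink as transcripts are appended.

Fix $j\in[m-1]$ and $T_1,\dots,T_{j-1}$. Call an item of $\mathcal G(T_1,\dots,T_{j-1})$ \emph{early} if it is among the first $n_j$ items of this set that have its round at scale $j$. There are at most $n_jR_j$ early items, and whether an item is early is known before its state is seen. The number of early $j$-tokens is thus dominated by a binomial variable of mean at most $\delta R_j$. By the Chernoff bound, it exceeds $2\delta R_j$ with probability at most $\eu^{-\delta R_j/3}$.

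By (\ref{eq:growth}), the number of tuples $(T_1,\dots,T_{j-1})$ is at most $2^{b_1+\dots+b_{j-1}}\le2^{m|V_j|/B}$. Since $|V_j|\ge B$, with probability $1-o(1)$ there are at most $2\delta R_j$ early $j$-tokens for all $j$ and all tuples at once. Assume this event and the event of Lemma \ref{lem:commit}.

Take a valid log of depth $J$, with transcripts $T_1,\dots,T_J$, and write $\mathcal G_j=\mathcal G(T_1,\dots,T_j)$. Fix $j\in[J]$. For each round $t$ of scale $j$ with a real record, choose a $j$-fresh $j$-token $e_t$ that has this round and record. By validity, the coin of $e_t$ is the challenge of $T_j$ in round $t$. Validity also gives $e_t\in\mathcal G_{j-1}$, with $j'=j$.

Discard the rounds $t$ for which $e_t$ is early, and those whose challenge lies outside $\Bad(T_j[t])$. By Lemma \ref{lem:ip} and $R_j\ge BD$, at most $2\delta R_j+D\le3\delta R_j$ rounds are discarded.

Consider a remaining round $t$. Since $e_t$ is not early, $n_j$ items of $\mathcal G_{j-1}$ with round $t$ were selected before it. Since its coin lies in $\Bad(T_j[t])$, the position $T_j[t]$ was not committed at that time. Each of these $n_j$ items that lies in $\mathcal G_j$ must $j'$-sign $T_j[t]$ for some $j'>j$. So fewer than $mA_j=n_j/2$ of them lie in $\mathcal G_j$. Different rounds involve different items, and hence
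\[
|\mathcal G_{j-1}\setminus\mathcal G_j|\ \ge\ (\real_j-3\delta)R_j\cdot\frac{\delta}{4\rho_j}\ =\ (\real_j-3\delta)\frac{\delta k}{4M}.
\]
The sets on the left are disjoint for different $j$, and together they contain at most $Zk$ items. It follows that $\sum_{j\le J}\real_j\le3\delta m+4ZM/\delta\le4\delta m$.
\end{proof}

We now consider all epochs together. If a selected item $e$ is not $j$-fresh, put $\adv_j(e)=0$. Otherwise, let its \emph{advantage} $\adv_j(e)$ be the fraction of its $\Delta$ cells of scale $j$ in which two different proper prefixes of its word are words of regular $j$-tokens selected before $e$. This number is known before the state of $e$ is seen.

\begin{lemma}\label{lem:adv}
$\Ex\sum_e\sum_{j=1}^m\adv_j(e)\le(2\epsilon+o(1))\,mk$, where $e$ ranges over the selected items.
\end{lemma}
\begin{proof}
The sum never exceeds $Zmk$. So it suffices to bound it by $2\epsilon mk$ on every run in which the conclusion of Lemma \ref{lem:game} holds for all epochs. Fix such a run and epochs $x<y<z$. We bound the contribution of items of epoch $z$ whose two prefixes have lengths $x$ and $y$. In this proof, ``real'' refers to epoch $x$.

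For a report $\sigma$ at a node $u$ of depth at least $j$, let $\score_j(\sigma)$ be the fraction of the hyperedges $h\in H_j$ with $h_z=u_j$ such that $\sigma$ assigns a real record to $(h_x,a)$ for some $a$. For an item $e$ of epoch $z$, let $\score_j(e)$ be the score of its report $\sigma^x$. Let $\agree_j(e)$ be the fraction of the hyperedges $h\in H_j$, with $h_z$ the node of $e$, such that
\[
\pr_{h,z}(\lambda_j^x(e))=\pr_{h,y}(\lambda_j^x(e'))
\]
for some regular $j$-token $e'$ with epoch $y$ and node $h_y$.

If the prefix of length $x$ is the word of a regular token, then letter $x$ contains a real record. If the prefix of length $y$ is the word of a regular token, then letter $x+1$ gives the displayed equation. So the contribution of $(x,y)$ to $\adv_j(e)$ is at most $\min\{\score_j(e),\agree_j(e)\}$.

Call $e$ \emph{$j$-rich} if $\sum_{i<j}\score_i(e)\ge\theta m$. The scales at which $e$ is not rich form an initial segment of $[m]$. Its scores on this segment add up to at most $\theta m+1\le2\theta m$. Over all items, these scales contribute at most $2\theta mZk$.

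For the remaining contributions, fix $j$. For $u\in V_{j-1}$, let $\Gamma_u$ be the set of reports $\sigma$ at $u$ with $\sum_{i<j}\score_i(\sigma)\ge\theta m$. We claim that $\Gamma$ is $\gamma$-sparse for $W_{j-1}$. Let $w\in W_{j-1}$ be induced by a valid log. If $u$ is uniform and $h\in H_i$ is uniform subject to $h_z=u_i$, then $h_x$ is uniform in $V_i$, by Theorem \ref{thm:dec}(a). Hence Lemma \ref{lem:game} gives
\[
\Ex_u\sum_{i<j}\score_i(w_u)\le K\sum_{i<j}\real_i\le4K\delta m=\gamma\theta m .
\]
The claim follows from Markov's inequality.

At each $v\in V_j$, consider the $j$-fresh, $j$-rich items with epoch $z$ and node $v$. If there are any, choose one that maximizes $\agree_j$, and let $F(v)$ be its label $\lambda_j^x$. By the definition of an item, $F$ decodes into $\Gamma$. Each node has at most $L$ regular $j$-tokens of epoch $y$, so their labels $\lambda_j^x$ can be split into $L$ partial labelings. By Theorem \ref{thm:dec}(c), the values of $\agree_j$ on the chosen items add up to at most $L\eta|V_j|$. Each node has at most $L/\rho_j$ fresh items of epoch $z$. So the rich items contribute at most $L^2\eta|V_m|\le L^2\eta k$ at scale $j$.

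There are fewer than $M^3$ triples of epochs. The total is at most $M^3(2\theta Z+L^2\eta)mk=2\epsilon mk$.
\end{proof}

\begin{lemma}\label{lem:no}
If $\pi$ selects $\tau k$ items in expectation, then $g_{avg}(\pi)\le1-\eu^{-\tau}+3\epsilon+o(1)$.
\end{lemma}
\begin{proof}
A pair $(z,v)\in[M]\times V_j$ is \emph{overloaded} if it is the epoch and node of more than $L/\rho_j$ selected items, or of more than $L$ of the $j$-tokens. The expected number of overloaded pairs at scale $j$ is at most $2Zk\rho_j/L\le\epsilon|V_j|$. A cell $(h,a)$ is \emph{crowded} if some pair $(z,h_z)$ is overloaded. Each pair affects a $1/|V_j|$ fraction of the cells of its scale. So the crowded cells have expected weight at most $\epsilon$. Every other cell has at most $ML$ tokens, all of them regular.

Call a token \emph{deep} in a cell if two different proper prefixes of its word are words of tokens in this cell. In an uncrowded cell with $N$ tokens, the tokens that are not deep cover at most a $1-\eu^{-N/M}$ fraction, by Lemma \ref{lem:cell}(b). At each scale, the average of $\Ex N$ over all cells is $\tau k\rho_j\Delta/(K|H_j|)=\tau M$. By concavity, these tokens cover expected weight at most $1-\eu^{-\tau}$ in the uncrowded cells.

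It remains to account for deep tokens. Say that a \emph{coincidence} occurs if, for some $j$, the coin of a $j$-token equals the coin of a record of scale $j$ in a report of an earlier $j$-token. An item carries $O(1)$ records. By a union bound over pairs of steps, a coincidence has probability at most
\[
\sum_j\frac{(Zk\rho_j)^2\cdot O(1)}{|\FF_j|}=O(1/B).
\]
Suppose that there is no coincidence. If the word of one token is a proper prefix of the word of another, then the first token was selected earlier. So a $j$-token $e$ is deep in at most $\Delta\,\adv_j(e)$ uncrowded cells, where it covers weight at most $\adv_j(e)/(\bar MmR_j)$ in total.

The number $\adv_j(e)$ is fixed before the state of $e$ is revealed, and $e$ then becomes a $j$-token with probability $\rho_j$. By (\ref{eq:weight}), the sum of these bounds over all tokens has expectation at most $\frac1{mk}\Ex\sum_{e,j}\adv_j(e)$. By Lemma \ref{lem:adv}, this is at most $2\epsilon+o(1)$. We add the three contributions and the probability of a coincidence to finish the proof.
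\end{proof}

We can now state the first main theorem.

\begin{theorem}\label{thm:gap}
For every $\epsilon>0$ there is a deterministic polynomial-time algorithm that maps a quantified Boolean formula $\chi$ to an integer $k$ and a stochastic coverage instance, in which each item covers expected weight at most $1/k$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\chi$ is true, some policy $\pi$ selects exactly $k$ items and has $g_{avg}(\pi)\ge1-\epsilon$.
\item[(b)] If $\chi$ is false, then for every $\tau\ge0$, every policy $\pi$ that selects $\tau k$ items in expectation has $g_{avg}(\pi)\le1-\eu^{-\tau}+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bound for single items follows from (\ref{eq:weight}), and (a) is Lemma \ref{lem:yes}. For (b), fix $B$ so that the $o(1)$ term in Lemma \ref{lem:no} is at most $\epsilon$. If $\tau\ge1/\epsilon$, then $\eu^{-\tau}\le\epsilon$ and there is nothing to prove. Otherwise, stop $\pi$ after $Zk$ selections. By Markov's inequality, this changes its behavior with probability at most $\tau/Z\le\epsilon$. It does not increase the expected number of selections. Lemma \ref{lem:no} then gives $g_{avg}(\pi)\le1-\eu^{-\tau}+5\epsilon$. Running the construction with $\epsilon/5$ proves the theorem.
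\end{proof}

\section{Revenue Minus Cost: The Threshold}
We first turn a gap in value into the three conclusions of Definition \ref{def:hard}.

\begin{lemma}\label{lem:hard}
Suppose that a polynomial-time reduction maps quantified Boolean formulas to instances whose realized objective is polynomially bounded in absolute value. Let $v_0<v_1$ be constants. Suppose that the optimal value is at most $v_0$ for false formulas, and that the guaranteed value is at least $v_1$ for true formulas. Then the guarantee is PSPACE-hard. The symmetric statement holds for minimization.
\end{lemma}
\begin{proof}
Any number between the guaranteed value and the optimal value decides the formula. Given a policy, we can sample the states and run it, treating an infeasible move as a decision to stop. Polynomially many runs estimate its expected objective within $(v_1-v_0)/3$ with high probability. This proves the second statement of Definition \ref{def:hard}. For the third, Merlin sends the circuit and Arthur computes the same estimate using $\mathcal O$. If the formula is false, every circuit has value at most $v_0$.
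\end{proof}

Our second main theorem follows. The restriction $\alpha\le\min\{1,\beta\}$ only ensures that the guarantee can be met, namely by $\pi^o$.

\begin{theorem}\label{thm:reg}
Let $\beta>0$ and $1-\eu^{-\beta}<\alpha\le\min\{1,\beta\}$. The $(\alpha,\beta)$-guarantee is PSPACE-hard on stochastic coverage instances in which all items have the same cost, with or without a cardinality constraint.
\end{theorem}
\begin{proof}
Take the instance of Theorem \ref{thm:gap} for a small $\epsilon$. Choose a rational $\kappa<1$ in $[\eu^{-\beta},\eu^{-\beta}+\epsilon]$, and give every item the cost $\kappa/k$.

If $\chi$ is false, every policy has profit at most
\[
\max_{\tau\ge0}\big(1-\eu^{-\tau}-\eu^{-\beta}\tau\big)+\epsilon=1-\eu^{-\beta}-\beta\eu^{-\beta}+\epsilon=:v_0 .
\]
If $\chi$ is true, then $g_{avg}(\pi^o)-c_{avg}(\pi^o)\ge1-\epsilon-\kappa$, whether or not the bound $k$ is imposed. Since $g_{avg}(\pi^o)\le1$, we get $c_{avg}(\pi^o)\le\kappa+\epsilon$. Each item covers expected weight at most $1/k$, so $c_{avg}(\pi^o)\ge\kappa\,g_{avg}(\pi^o)$. Hence $g_{avg}(\pi^o)\ge1-\epsilon/(1-\kappa)$, and the guaranteed value is at least
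\[
v_1:=\alpha\Big(1-\frac{\epsilon}{1-\kappa}\Big)-\beta(\kappa+\epsilon).
\]
As $\epsilon\to0$, the difference $v_1-v_0$ tends to $\alpha-(1-\eu^{-\beta})>0$. Lemma \ref{lem:hard} completes the proof.
\end{proof}

At $\beta=1$ the theorem matches (\ref{eq:ty}) exactly. We end with three further consequences. In \emph{stochastic set cover} \cite{GV}, a policy must always cover the whole universe, and it minimizes its expected cost.

\begin{corollary}\label{cor:other}
Each of the following guarantees is PSPACE-hard for independent states.
\begin{enumerate}
\item[(a)] Any fixed positive fraction of the optimal profit in stochastic coverage.
\item[(b)] Any fixed fraction above $1-1/\eu$ of the optimal revenue in stochastic coverage with a cardinality constraint and no costs.
\item[(c)] Any constant approximation ratio for stochastic set cover with item costs.
\end{enumerate}
\end{corollary}
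\begin{proof}
A fraction $\beta\le1$ of the optimal profit is the $(\beta,\beta)$-guarantee, and $\beta>1-\eu^{-\beta}$. So (a) follows from Theorem \ref{thm:reg}. Part (b) follows from Lemma \ref{lem:hard} and Theorem \ref{thm:gap} with $\tau\le1$.

For (c), give each item in Theorem \ref{thm:gap} the cost $1/k$. For each element of the universe, add a deterministic item that covers only this element and costs $1/\epsilon$ times its weight. If $\chi$ is true, run the policy of Theorem \ref{thm:gap}(a) and then buy the missing elements. The expected cost is at most $2$.

Suppose that $\chi$ is false. The new items reveal no information, so every covering policy induces a policy on the original items. If that policy selects $\tau k$ items in expectation, the total expected cost is at least $\tau+(\eu^{-\tau}-\epsilon)/\epsilon\ge\ln(1/\epsilon)$. Choose $\epsilon$ small and apply Lemma \ref{lem:hard}.
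\end{proof}

\section{Conclusion}
For monotone revenue, the guarantee of adaptive distorted greedy is the exact point at which adaptive regularized submodular maximization becomes PSPACE-hard. Under standard assumptions, neither exact non-adaptive solvers nor unlimited offline preparation of a compact policy can improve it in the worst case. Our items have polynomially many states, and the degree of the reduction grows quickly with $1/\epsilon$. It remains open whether the same threshold holds when each item can only succeed or fail.

\end{document}
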